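# Convergence of Policy Gradient for Stochastic Linear-Quadratic Control from a Single Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for policy gradient (PG) in linear-quadratic control usually assume a random initial state that covers every direction. We determine when this assumption can be dropped for the infinite-horizon stochastic linear-quadratic (SLQ) problem with $m$ inputs and $d$ Brownian motions. If $m\le d$, then for almost every system, PG applied to the cost of one deterministic initial state converges exponentially, from every stabilizer, to the gain that is optimal for all initial states. If $m>d$, then for every nonzero singular initial covariance there is an open set of problems and initial stabilizers for which the gradient flow loses stability in finite time at a suboptimal cost. For fixed $m\le d$ and randomly perturbed coefficients, the number of iterations is polynomial in the state dimension, whereas without noise the problem is exponentially ill-conditioned.

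**Keywords:** Stochastic linear-quadratic control, policy gradient method, exploration, global convergence, controlled invariant subspace, smoothed analysis

## 1 Introduction

A policy gradient method receives information only about the states that its current policy visits. Its global convergence theory therefore rests on a coverage assumption: the system is restarted from a distribution that reaches every relevant state (Agarwal et al., 2021). In linear-quadratic control, this means that the initial state has a positive definite second moment. The classical problem, however, is posed for one given initial state, and an experimenter can rarely prepare a system in arbitrary directions.

We study this issue for the system

$$dX=(AX+Bu)\,dt+\sum_{j=1}^d(C_jX+D_ju)\,dW_j \tag{1.1}$$

with cost

$$E\int_0^\infty\big(X^\top QX+u^\top Ru\big)\,dt .$$

Here $X\in\mathbb R^n$, $u\in\mathbb R^m$, and $W_1,\dots,W_d$ are independent Brownian motions, independent of $X(0)$. Put $\Sigma_0=E\,X(0)X(0)^\top$. A deterministic initial state $x_0$ gives $\Sigma_0=x_0x_0^\top$, and $d=0$ is the deterministic regulator.

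Zhang and Jia (2024) proved global convergence of PG for $d=1$ and $\Sigma_0\succ0$. Their constants blow up as $\Sigma_0$ becomes singular. Since (1.1) is itself random, its noise might do the exploration. The difficulty is that this noise is multiplicative and controlled. It vanishes at the origin, has rank at most $d$, and can be redirected or cancelled by the policy being trained.

**Related work.** A positive definite initial covariance is used by Fazel et al. (2018) in discrete time, by Mohammadi et al. (2022) and Fatkhullin and Polyak (2021) in continuous time, and by Gravell et al. (2021) for discrete-time multiplicative noise. Nondegenerate additive noise serves a similar purpose (Hambly et al., 2021). The other standing assumption, a known initial stabilizer, is addressed for SLQ problems by Zhang and Jia (2025) and Cao et al. (2026).

The closest work on singular covariances concerns deterministic dynamics. Razin et al. (2024) study how a gain trained on some initial states extrapolates to others, and relate this to the exploration induced by the system. Watanabe and Zheng (2025) allow semidefinite covariances and obtain gradient dominance under further nondegeneracy hypotheses. We know of no earlier global convergence theorem for (1.1) from a single initial state.

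**Contribution.** We prove three results.

1. *A sharp threshold* (Theorem 4.2). For every $n\ge2$ and every singular $\Sigma_0\ne0$, the gradient flow converges globally for almost every stabilizable problem if and only if $m\le d$. Thus either one initial state suffices, or even $n-1$ independent initial states do not.
2. *Polynomial complexity* (Theorem 4.3). For fixed $m\le d$, bounded data and a Gaussian perturbation of fixed size, gradient descent from one initial state finds the optimal gain to accuracy $\varepsilon$ in $\mathrm{poly}(n,J(K_0))\log(1/\varepsilon)$ iterations with high probability. Here $J(K_0)$ is the initial cost. Without noise, the Hessian at the optimum has an exponentially small eigenvalue (Proposition 4.1).
3. *No spurious stationary points* (Theorem 3.4). Every stationary stabilizer is optimal, for every system and every $\Sigma_0$. Coverage is needed only to keep the method away from instability and to make it fast.

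The main step is a lower bound on the state covariance that holds simultaneously for all gains of bounded cost. It uses controlled invariant subspaces (Wonham, 1985), the idea of dimension expansion (Lubotzky and Zelmanov, 2008), and the perturbation model of smoothed analysis (Spielman and Teng, 2004). As in Zhang and Jia (2024), gradients are exact. The degree of our polynomial depends on $m$, and the negative result concerns the gradient flow.

Section 2 states the problem. Section 3 studies the sublevel sets and the cost, Section 4 contains the convergence theorems, and Section 5 gives examples. The two longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, and $\lambda_1$ for the smallest eigenvalue. The orthogonal projection onto a subspace $V$ is $\Pi_V$. We put $G_0=[A\ \ B]$ and $G_j=[C_j\ \ D_j]$.

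## 2 Preliminaries and problem statement

### 2.1 Mean-square stabilizability

For $u=KX$, let $F_0=A+BK$ and $F_j=C_j+D_jK$. Then $E\,X(t)X(t)^\top=e^{t\mathcal L_K}\Sigma_0$, where

$$\mathcal L_K(Y)=F_0Y+YF_0^\top+\sum_{j\ge1}F_jYF_j^\top$$

acts on symmetric matrices. Its adjoint is $\mathcal L_K^*$.

**Definition 2.1.** A gain $K$ is a *stabilizer* if $E|X(t)|^2\to0$ for every initial state. The set of stabilizers is $\mathcal K$.

The following facts are standard (Ait Rami and Zhou, 2000; Damm, 2004).

**Lemma 2.1.** *The following are equivalent: $K\in\mathcal K$; all eigenvalues of $\mathcal L_K$ have negative real part; $\mathcal L_K^*(P)\prec0$ for some $P\succeq0$. In this case $-\mathcal L_K^{-1}$ and its adjoint preserve the semidefinite order.*

### 2.2 Problem statement

We assume throughout that

- $n\ge2$, $m\ge1$ and $\mathcal K\ne\emptyset$;
- $Q\succ0$ and $R\succ0$;
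- $\Sigma_0\succeq0$ is nonzero, normalized so that $\operatorname{Tr}\Sigma_0=1$.

Let $\Theta\ge1$ satisfy

$$\sum_{j=0}^d\|G_j\|^2\le\Theta^2,\qquad \Theta^{-1}I\preceq Q,R\preceq\Theta I. \tag{2.1}$$

For $K\in\mathcal K$, define $P_K$ and $Y_K$ by

$$\mathcal L_K^*(P_K)+Q+K^\top RK=0,\qquad \mathcal L_K(Y_K)+\Sigma_0=0. \tag{2.2}$$

The problem is to minimize over $\mathcal K$ the cost

$$J(K)=\operatorname{Tr}(P_K\Sigma_0)=\operatorname{Tr}\big((Q+K^\top RK)Y_K\big).$$

The stochastic algebraic Riccati equation has a unique stabilizing solution $P^*\succ0$; see the same references. Its gain $K^*$ does not depend on $\Sigma_0$. Completing the square gives, for $K\in\mathcal K$,

$$J(K)-J(K^*)=\operatorname{Tr}\Big[(K-K^*)^\top\Big(R+\sum_jD_j^\top P^*D_j\Big)(K-K^*)Y_K\Big]. \tag{2.3}$$

Given $K_0\in\mathcal K$, we write

$$\mathcal K_0=\{K\in\mathcal K:J(K)\le J(K_0)\},\qquad \Lambda=1+\Theta J(K_0).$$

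## 3 The properties of feasible set and function

### 3.1 The properties of set

The role of $\Sigma_0$ will be played by the discounted covariance

$$Z_K=\int_0^\infty e^{-t}\,E\,X(t)X(t)^\top dt\preceq Y_K.$$

For $K\in\mathcal K_0$, it satisfies

$$Z_K-\mathcal L_K(Z_K)=\Sigma_0,\qquad \operatorname{Tr}Z_K+\operatorname{Tr}(KZ_KK^\top)\le\Lambda. \tag{3.1}$$

Define

$$\gamma=\min\Big\{1,\ \inf_{K\in\mathcal K_0}\lambda_1(Z_K)\Big\},\qquad \Gamma=\frac{2\Theta\Lambda}{\gamma}.$$

**Lemma 3.1.** *If $\gamma>0$, then $\mathcal K_0$ is compact, and $\|K\|_F^2\le\Lambda/\gamma$ and $\Theta\|P_K\|\le\Lambda/\gamma$ on $\mathcal K_0$.*

*Proof.* The first bound follows from (3.1). Pairing the equation in (3.1) with $P_K$ gives

$$\operatorname{Tr}(P_KZ_K)+\operatorname{Tr}\big((Q+K^\top RK)Z_K\big)=J(K),$$

which proves the second. Any sequence in $\mathcal K_0$ therefore has a subsequence along which $(K,P_K)$ converges. The limit satisfies the first equation in (2.2), so its gain lies in $\mathcal K_0$ by Lemma 2.1. ∎

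For a subspace $V$ and a gain $K$, put

$$\operatorname{leak}(V,K)=\max\Big\{\|\Pi_{V^\perp}\Sigma_0^{1/2}\|,\ \max_{0\le j\le d}\|\Pi_{V^\perp}F_j\Pi_V\|\Big\}.$$

This vanishes exactly when $V$ contains the initial state and is invariant under the closed-loop drift and diffusion.

**Definition 3.1.** The system is *self-exciting from $\Sigma_0$* if $\operatorname{leak}(V,K)>0$ for every subspace $V\ne\mathbb R^n$ and every $K\in\mathbb R^{m\times n}$.

The next lemma shows that a gap in the spectrum of $Z_K$ produces an almost invariant subspace. In part (b), the feedback is eliminated at the price of a few dimensions.

**Lemma 3.2.** *Let $K\in\mathcal K_0$. Let $z_1\ge\dots\ge z_n$ be the eigenvalues of $Z_K$, and fix a corresponding orthonormal eigenbasis. Then $z_1\ge\|\Sigma_0\|^2/(9\Theta^2\Lambda)$. Suppose $k<n$ and $z_k>0$, and let $V$ be spanned by the first $k$ eigenvectors.*

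*(a) We have $\|K\Pi_V\|^2\le\Lambda/z_k$ and $\operatorname{leak}(V,K)\le4\Theta\Lambda^2z_{k+1}^{1/4}/z_k$.*

*(b) Let $d\ge1$ and $1\le s\le n-k$. There are orthogonal subspaces $V',U'$ with $\dim V'\ge k-m$ and $\dim U'\ge n-k-s+1-2m$ such that*

$$\max\big\{\|\Pi_{U'}A\Pi_{V'}\|,\ \|\Pi_{U'}C_1\Pi_{V'}\|\big\}\le4\Theta\sqrt{z_{k+s}/z_k}.$$

*Proof.* Write $Z=Z_K$. By (3.1),

$$N:=\Sigma_0+\sum_{j\ge1}F_jZF_j^\top=Z-F_0Z-ZF_0^\top, \tag{3.2}$$

and $\|F_0Z^{1/2}\|\le\Theta\sqrt\Lambda$. Hence every unit vector $v$ satisfies

$$v^\top Nv\le3\Theta(\Lambda\,v^\top Zv)^{1/2}. \tag{3.3}$$

In particular, $\|\Sigma_0\|\le\|N\|\le3\Theta\sqrt{\Lambda z_1}\le3\Theta\Lambda$. This proves the bound on $z_1$.

Take unit vectors $v\in V^\perp$ and $w\in V$. Let $\tilde w\in V$ solve $Z\tilde w=w$, so $|\tilde w|\le1/z_k$. Equation (3.2) and the Cauchy–Schwarz inequality give

$$v^\top F_0w=-v^\top N\tilde w-v^\top ZF_0^\top\tilde w,\qquad |v^\top F_jw|^2\le\frac{v^\top Nv}{z_k}\quad(j\ge1). \tag{3.4}$$

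(a) The bound on $K\Pi_V$ follows from $Z\succeq z_k\Pi_V$. By (3.3), $v^\top Nv\le3\Theta\sqrt{\Lambda z_{k+1}}$, so

$$|v^\top F_0w|\le\frac{3\Theta\Lambda^{3/4}z_{k+1}^{1/4}+\Theta\sqrt{\Lambda z_{k+1}}}{z_k}.$$

The other terms in the leak are bounded using (3.4) and $\Sigma_0\preceq N$. Since $z_k\le\Lambda$ and $\Lambda\ge1$, the claim follows.

(b) Let $V'$ consist of the $w\in V$ with $B^\top\tilde w=0$. Let $U'$ consist of the vectors $v$ in the span of eigenvectors $k+s,\dots,n$ with $B^\top v=D_1^\top v=0$. For unit vectors in these spaces,

$$v^\top F_0=v^\top A,\qquad v^\top F_1=v^\top C_1,\qquad \tilde w^\top F_0=\tilde w^\top A,\qquad |Zv|\le z_{k+s}.$$

Now (3.2) yields $v^\top Nv\le3\Theta z_{k+s}$ and $\tilde w^\top N\tilde w\le3\Theta/z_k$. With $\rho=z_{k+s}/z_k\le1$, equation (3.4) gives $|v^\top Aw|\le3\Theta\sqrt\rho+\Theta\rho$ and $|v^\top C_1w|\le\sqrt{3\Theta\rho}$. ∎

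**Theorem 3.1.** *(a) If the system is self-exciting from $\Sigma_0$, then $\gamma>0$ for every $K_0\in\mathcal K$.*

*(b) Let $m\le d$, and fix $\Sigma_0,B,D_1,\dots,D_d$. The system is self-exciting from $\Sigma_0$ for all $(A,C_1,\dots,C_d)$ outside a proper algebraic subset.*

*Proof.* (a) Suppose $\lambda_1(Z_{K_i})\to0$ with $K_i\in\mathcal K_0$. Pass to a subsequence along which all eigenvalues converge, and let $k$ be the number of positive limits. Lemma 3.2 gives $1\le k<n$.

For the corresponding subspaces $V_i$, the matrices $K_i\Pi_{V_i}$ are bounded and $\operatorname{leak}(V_i,K_i\Pi_{V_i})\to0$. A limit point $(V,K)$ of $(V_i,K_i\Pi_{V_i})$ has $\dim V=k$ and zero leak, a contradiction.

(b) Fix $x_0\ne0$ in the range of $\Sigma_0$. Let $1\le k<n$ and $\ell=n-k$. The pairs consisting of a $k$-dimensional subspace $V\ni x_0$ and a restriction $K|_V$ form a manifold of dimension $(k-1)\ell+km$. For each pair, invariance of $V$ imposes $(d+1)k\ell$ independent affine equations on $(A,C_1,\dots,C_d)$. The exceptional coefficients therefore lie in a semialgebraic set of codimension at least

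$$(d+1)k\ell-(k-1)\ell-km=k(d\ell-m)+\ell\ge1.$$

The union over $k$ is contained in a proper algebraic subset. ∎

This argument gives no useful dependence on $n$. The next theorem does.

**Theorem 3.2.** *Let $m\le d$, $\Sigma_0=x_0x_0^\top$, $\Theta\ge1$ and $\sigma,\delta\in(0,1]$. Suppose the entries of $G_0,\dots,G_m$ are independent Gaussian variables with arbitrary means and variance $\sigma^2/n$. There is a constant $c=c(m)$ and an event of probability at least $1-\delta$ on which the following holds. Whenever (2.1) is satisfied and $K_0\in\mathcal K$,*

$$\gamma\ge(\delta/\Lambda)^{c}\,n^{-c\log(2\Theta/\sigma)}.$$

*The event does not depend on $Q$, $R$, $K_0$ or $G_{m+1},\dots,G_d$.*

The proof is in Appendix C. Its idea is that lowering an eigenvalue threshold by a constant factor increases the number of eigenvalues of $Z_K$ above it by a constant factor. Past $n/2$, the number below it decreases in the same way. Almost the whole spectrum is thus reached in $O(\log n)$ steps.

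### 3.2 Gradient expression and L-smoothness property

Put $\mathcal M(S)=B^\top S+\sum_{j\ge1}D_j^\top SF_j$ and $M_K=RK+\mathcal M(P_K)$. The gradient formula below is that of Zhang and Jia (2024), written for $d$ noises.

**Theorem 3.3.** *On $\mathcal K$ we have $\nabla J(K)=2M_KY_K$. If $\gamma>0$, then on $\mathcal K_0$,*

$$|\nabla^2J(K)[E,E]|\le L\|E\|_F^2,\qquad L=\Gamma^{11}.$$

*Proof.* Let $P',P''$ be the derivatives of $P_{K+tE}$ at $t=0$, where $\|E\|_F=1$. Differentiating (2.2) gives

$$-\mathcal L_K^*(P')=E^\top M_K+M_K^\top E,$$

$$-\mathcal L_K^*(P'')=2E^\top\mathcal M(P')+2\mathcal M(P')^\top E+2E^\top\Big(R+\sum_jD_j^\top P_KD_j\Big)E.$$

Pairing the first equation with $Y_K$ gives the gradient.

Since $Q\succeq I/\Theta$, Lemmas 2.1 and 3.1 show that for symmetric $S$,

$$\|(\mathcal L_K^*)^{-1}S\|\le\Theta\|P_K\|\|S\|\le\tfrac12\Gamma\|S\|.$$

Lemma 3.1 also gives $\|\mathcal M(S)\|\le\Gamma^3\|S\|$ and $\|M_K\|\le\Gamma^4$. Therefore $\|P'\|\le\Gamma^5$ and $\|P''\|\le2\Gamma^9+\Gamma^4\le\Gamma^{11}$. Finally, $\nabla^2J(K)[E,E]=\operatorname{Tr}(P''\Sigma_0)$. ∎

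### 3.3 Gradient domination property

The usual estimate compares $Y_K$ with $Y_{K^*}$. The following one involves only the states visited by $K$. Its proof is a quantitative form of the sufficiency argument for the stochastic maximum principle (Yong and Zhou, 1999).

**Theorem 3.4.** *For every $\Sigma_0\succeq0$ and $K\in\mathcal K$,*

$$J(K)-J(K^*)\le\tfrac12\big\|R^{-1}+KQ^{-1}K^\top\big\|\,\langle M_K,\nabla J(K)\rangle. \tag{3.5}$$

*In particular, every stationary point in $\mathcal K$ is a global minimizer. If $\gamma>0$, then on $\mathcal K_0$,*

$$\frac\gamma\Theta\|K-K^*\|_F^2\le J(K)-J(K^*)\le\mu\|\nabla J(K)\|_F^2,\qquad\mu=\Gamma^2. \tag{3.6}$$

*Proof.* Run $K$ and $K^*$ with the same initial state and noise, obtaining $(X,u)$ and $(X^*,u^*)$. Put $\Delta=X^*-X$ and $w=u^*-u$. Itô's formula and (2.2) give

$$\frac d{dt}E[X^\top P_K\Delta]=E\big[-X^\top Q\Delta-u^\top Rw+(M_KX)^\top(w-K\Delta)\big].$$

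The quantity $E[X^\top P_K\Delta]$ vanishes at $t=0$ and as $t\to\infty$. Expanding the quadratic cost therefore yields

$$J(K^*)-J(K)=E\int_0^\infty\big[\Delta^\top Q\Delta+w^\top Rw+2(M_KX)^\top(w-K\Delta)\big]dt.$$

The minimum of the integrand over $(\Delta,w)$ is $-(M_KX)^\top(R^{-1}+KQ^{-1}K^\top)M_KX$. Moreover,

$$E\int_0^\infty|M_KX|^2dt=\operatorname{Tr}(M_KY_KM_K^\top)=\tfrac12\langle M_K,\nabla J(K)\rangle.$$

This proves (3.5).

If $Y_K\succeq\gamma I$, the last trace is at most $\|\nabla J(K)\|_F^2/(4\gamma)$. The matrix norm in (3.5) is at most $\Gamma$ by Lemma 3.1. This proves the upper bound in (3.6), and the lower bound follows from (2.3). ∎

## 4 Gradient methods and convergence analysis

Starting from $K_0\in\mathcal K$, we consider the gradient flow and gradient descent,

$$\dot K_t=-\nabla J(K_t), \tag{4.1}$$

$$K_{i+1}=K_i-\alpha\nabla J(K_i). \tag{4.2}$$

**Theorem 4.1.** *Suppose $\gamma>0$, as is the case for a self-exciting system. Then (4.1) has a solution in $\mathcal K_0$ for all $t\ge0$, and*

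$$J(K_t)-J(K^*)\le e^{-t/\mu}\big(J(K_0)-J(K^*)\big).$$

*For $0<\alpha\le1/L$, the iterates (4.2) remain in $\mathcal K_0$, and*

$$J(K_i)-J(K^*)\le\Big(1-\frac\alpha{2\mu}\Big)^i\big(J(K_0)-J(K^*)\big).$$

*In both cases the gain converges exponentially to $K^*$.*

*Proof.* Given Section 3, the argument is the standard one (Fatkhullin and Polyak, 2021). The flow decreases $J$, so it stays in the compact set $\mathcal K_0$ and exists for all time. Its rate follows from (3.6).

For (4.2), let $K\in\mathcal K_0$ be nonstationary and put $\phi(s)=J(K-s\nabla J(K))$. As long as the segment stays in $\mathcal K_0$, Theorem 3.3 gives

$$\phi'(s)\le-(1-Ls)\|\nabla J(K)\|_F^2.$$

Since $\mathcal K_0$ is compact and $\mathcal K$ is open, the segment cannot leave $\mathcal K_0$ before $s=1/L$. Thus $\phi(\alpha)\le\phi(0)-\frac\alpha2\|\nabla J(K)\|_F^2$. Now apply (3.6), which also gives convergence of the gain. ∎

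**Theorem 4.2 (Sharp threshold).** *Fix $n\ge2$, $m\ge1$, $d\ge0$ and any singular $\Sigma_0\ne0$.*

*(a) Let $m\le d$. Take any $B,D_1,\dots,D_d$, and any $(A,C_1,\dots,C_d)$ outside a proper algebraic subset. Then the conclusions of Theorem 4.1 hold for all $Q,R\succ0$ and all $K_0\in\mathcal K$.*

*(b) Let $m>d$. There is a nonempty open set of tuples $(G_0,\dots,G_d,Q,R,K_0)$, with $Q,R\succ0$ and $K_0\in\mathcal K$, for which the solution of (4.1) in $\mathcal K$ has a finite lifetime $T$, and*

$$\lim_{t\uparrow T}K_t\in\partial\mathcal K,\qquad \lim_{t\uparrow T}J(K_t)>J(K^*).$$

Part (a) combines Theorems 3.1 and 4.1. Part (b) is proved in Appendix B.

**Theorem 4.3 (Polynomial complexity).** *In the setting of Theorem 3.2, there is $c'=c'(m)$ such that the following holds with probability at least $1-\delta$. Whenever (2.1) is satisfied and $K_0\in\mathcal K$, put*

$$\mathcal N=(\Lambda/\delta)^{c'}n^{c'\log(2\Theta/\sigma)}.$$

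*Then gradient descent on the cost of the single initial state $x_0$, with stepsize $1/\mathcal N$, produces only stabilizers, and*

$$\|K_i-K^*\|_F^2\le\mathcal N\,e^{-i/\mathcal N^2}.$$

*Proof.* By Theorem 3.2, we can choose $c'$ so that $\mathcal N\ge\Gamma^{11}$. Then $\mathcal N$ is at least $L$, $2\mu$ and $\Theta J(K_0)/\gamma$. Apply Theorem 4.1 and (3.6). ∎

The noise is essential for this rate. The following bound is an instance of the known eigenvalue decay for Lyapunov equations with low-rank data (Penzl, 2000; Beckermann and Townsend, 2017).

**Proposition 4.1.** *If $d=0$ and $\Sigma_0=x_0x_0^\top$, then every $K\in\mathcal K$ satisfies*

$$\lambda_1(Y_K)\le\Theta J(K)e^{-(n-1)\rho},\qquad \rho=\frac2{\Theta\|P_K\|(1+\|F_0\|)^2}.$$

*Proof.* Define $v_i=(I-F_0)^{-1}x_i$ and $x_{i+1}=(I+F_0)v_i$. The Cayley transform of the equation for $Y_K$ gives $Y_K=2\sum_{i\ge0}v_iv_i^\top$. For $p_i=x_i^\top P_Kx_i$, equation (2.2) gives

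$$p_i-p_{i+1}=2v_i^\top(Q+K^\top RK)v_i\ge2|v_i|^2/\Theta\ge\rho p_i.$$

Testing $Y_K$ on a unit vector orthogonal to $v_0,\dots,v_{n-2}$ yields $\lambda_1(Y_K)\le\Theta p_{n-1}$. Finally, $p_0=J(K)$. ∎

When $d=0$, (2.3) gives $\nabla^2J(K^*)[E,E]=2\operatorname{Tr}(E^\top REY_{K^*})$. If $\Theta$ and $\|P^*\|$ are bounded, the smallest eigenvalue of this Hessian is therefore exponentially small in $n$.

**Remark.** When $m>d\ge1$, controlled diffusion offers a remedy for Theorem 4.2(b). Use a Gaussian policy with mean $KX$ and covariance $\vartheta^2|X|^2I$, $\vartheta>0$, in the exploratory formulation of Wang et al. (2020). This adds $\vartheta^2\operatorname{Tr}(R)I$ to $Q$. On second moments it acts as extra noise channels with state matrices $\vartheta D_je_ae_b^\top$, where $e_a,e_b$ run over the coordinate vectors. A nonzero subspace invariant under these channels contains the range of $D_1$. So the enlarged system is self-exciting whenever $(C_1,D_1)$ is controllable, and Theorem 4.1 applies to the modified problem.

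## 5 Examples

**Example 5.1.** Let $n=2$ and $m=d=1$. The only proper subspace containing $x_0\neq0$ is its span. The system is therefore self-exciting from $x_0$ whenever the cubic form

$$\det[x_0,Ax_0]\det[x_0,D]-\det[x_0,Cx_0]\det[x_0,B]$$

is nonzero. For the numerical example of Zhang and Jia (2024), its value at $x_0=(0,1)^\top$ is $0.7\cdot0.05-0.03\cdot0.2=0.029$. Their optimal gain can thus be learned from any one initial state outside at most three lines.

**Example 5.2.** Let $d=0$, $X=(\xi-\frac52y,\ y)$ and $x_0=(1,0)$. Take $\dot\xi=-\xi$ and $\dot y=u-4\xi$, with running cost $\xi^2+y^2+u^2$. For $K=(k,l)$, put $a=k-4$ and $b=\frac52k-l$. Then $\mathcal K=\{b>0\}$ and

$$J(K)=\frac{1+k^2}2-\frac{kab}{1+b}+\frac{a^2(1+b^2)}{2b(1+b)}.$$

The minimum is $13/2$, attained at $K^*=(2,4)$. By Appendix B, trajectories starting with small $b>0$ and $a/(2b)$ close to $1$ reach the nonstabilizing gain $(4,10)$ in finite time. Their limiting cost is $17/2$.

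Now add a noise term $CX\,dW$ with $C_{21}\ne0$, however small. The system becomes self-exciting from $x_0$, and the flow converges from every stabilizer.

**Example 5.3.** In Theorem 4.3, take $m=d=1$, $Q=I$, $R=1$ and $\sigma=1/10$. Let $G_0$ and $G_1$ have means $[-I\ \ 0]$ and $0$. By the standard Gaussian norm bound, both perturbations have norm at most $0.4$ with probability at least $1-2e^{-n}$. Then $A+A^\top+C^\top C\preceq-I$, so we may take $K_0=0$ and $\Theta=2$, with $J(K_0)\le1$.

Gradient descent from one initial state needs $(n/\delta)^{O(1)}\log(1/\varepsilon)$ iterations. If the noise is deleted from the same system, then $\|P^*\|\le1$, and the Hessian at the optimum has an eigenvalue $e^{-\Omega(n)}$.

## Appendix A. Some helpful lemmas

**Lemma A.1** (Szarek, 1982). *There is an absolute constant $c_0\ge3$ with the following property. For $0<\eta\le1$, there is a family of at most $(c_0/\eta)^{k(n-k)}$ subspaces of $\mathbb R^n$ such that every $k$-dimensional subspace equals $S\hat V$, where $\hat V$ is in the family, $S$ is orthogonal and $\|S-I\|\le\eta$.*

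Apply this first to $V$ and then inside $\hat V^\perp$. Every orthogonal pair $(V,U)$ of dimensions $(k,\ell)$ is then $(S\hat V,S\hat U)$ with $\|S-I\|\le2\eta$, where $(\hat V,\hat U)$ belongs to a family of size at most

$$(c_0/\eta)^{k\ell+(n-k-\ell)(k+\ell)}. \tag{A.1}$$

**Lemma A.2.** *Let $H$ be a $p\times q$ matrix with independent Gaussian entries of variance $\sigma^2/n$ and arbitrary means.*

*(a) We have $\mathbb P(\|H\|\le\varepsilon)\le\big(\varepsilon\sigma^{-1}\sqrt{en/\max(p,q)}\big)^{pq}$.*

*(b) If $p\le\min(n,q)$, then $\mathbb P\big(\min_{|v|=1}|v^\top H|\le\varepsilon\big)\le n(n\varepsilon/\sigma)^{q-p+1}$.*

*Proof.* (a) The event implies $\|H\|_F\le\varepsilon\sqrt{\min(p,q)}$. A ball of radius $r$ in dimension $pq$ has volume at most $(r\sqrt{2\pi e/(pq)})^{pq}$. Multiply this by the maximum of the Gaussian density.

(b) We use the distance-to-span argument (Rudelson and Vershynin, 2008). On the event, some row is within $\sqrt p\,\varepsilon$ of the span of the others. Condition on those rows, and project onto $q-p+1$ orthonormal directions perpendicular to them. The resulting independent Gaussian coordinates each lie in $[-\sqrt p\,\varepsilon,\sqrt p\,\varepsilon]$ with probability at most $n\varepsilon/\sigma$. Sum over the rows. ∎

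## Appendix B. Failure of the gradient flow when $m>d$

We prove Theorem 4.2(b). The plan is to find a boundary point of $\mathcal K$ near which $J=f+|g|^2/h$, where $h$ is the stability margin. We then show that a cone on which $g/h$ is nearly constant traps the flow while $h$ decreases to zero.

**Step 1: the reference problem.** Orthogonal changes of state coordinates preserve (4.1). We may thus assume $\Sigma_0=\operatorname{diag}(\Sigma,0)$, where $\Sigma$ has order $n-1$ and rank $r\ge1$. Choose a Hurwitz matrix $\Phi$ with a cyclic vector in the range of $\Sigma$, and put

$$\Omega_0=\Phi^{-1}\Sigma\Phi^{-\top},\qquad \Omega_1=\int_0^\infty e^{\Phi t}\Sigma e^{\Phi^\top t}dt\succ0.$$

Rescale $\Phi$ so that the smallest nonzero eigenvalue of $\Omega_0$ is $1$, with unit eigenvector $\zeta$. Choose $\tau$ with $\tau^2\Omega_1\succeq I$, and set $\bar k=2\Omega_1^{-1}\zeta$.

Write $X=(\xi-\frac52y\zeta,\ y)$ and number the inputs $u_0,\dots,u_{m-1}$. Since $m>d$, we can take the system

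$$d\xi=\Phi\xi\,dt,\qquad dy=(u_0-\bar k^\top\xi)\,dt+\tau\sum_{j=1}^du_j\,dW_j,$$

with running cost $|\xi|^2+y^2+|u|^2$. Denote these data by $\bar\theta$, and general data $(G_0,\dots,G_d,Q,R)$ by $\theta$. Note that $y(0)=0$.

Let row $j$ of $K$ be $(k_j^\top,l_j)$, for $0\le j<m$. Put

$$a_0=k_0-\bar k,\qquad a_j=k_j\ \ (j\ge1),\qquad b_j=l_j-\tfrac52\zeta^\top k_j.$$

Then $u_j=k_j^\top\xi+b_jy$, and

$$dy=(a_0^\top\xi+b_0y)\,dt+\tau\sum_{j=1}^d(a_j^\top\xi+b_jy)\,dW_j. \tag{B.1}$$

Let $\bar K$ be the gain with $a=0$ and $b=0$.

**Step 2: a normal form for all nearby data.** At $(\bar\theta,\bar K)$, the operator $\mathcal L_K$ has a simple eigenvalue $0$, and its other eigenvalues have negative real part. Near this point, denote the simple eigenvalue by $-h(\theta,K)$ and its spectral projection by $\mathcal P$. Both are smooth, and $K\in\mathcal K$ exactly when $h>0$. Splitting $\mathcal L_K^{-1}$ gives

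$$J=f+q/h,$$

where $f$ and $q$ are smooth in $(\theta,K)$, and

$$q=\operatorname{Tr}\big((Q+K^\top RK)\mathcal P\Sigma_0\big)=\lim_{t\to\infty}e^{ht}E\big[X^\top(Q+K^\top RK)X\big]\ge0.$$

Let $\nu$ be the left eigenvector of $F_0$ for its eigenvalue near $0$, normalized by $\nu_n=1$. Define

$$\varphi_0=\Sigma_0\nu,\qquad \varphi_j=F_j^\top\nu-(F_j^\top\nu)_n\,\nu\quad(1\le j\le d).$$

The smooth map $\varphi=(\varphi_0,\dots,\varphi_d)$ takes values in a space of dimension $p=r+d(n-1)$, and vanishes at the reference point.

If $\varphi=0$, then $\nu\nu^\top$ is an eigenvector of $\mathcal L_K^*$ with eigenvalue near $0$, hence with eigenvalue $-h$. It is orthogonal to $\Sigma_0$, so $q=0$.

For $\theta=\bar\theta$ and $b=0$, the functional $\nu^\top X$ is proportional to $y-a_0^\top\Phi^{-1}\xi$. To first order in $a$, therefore, $\varphi_0=-\Sigma\Phi^{-\top}a_0$ and $\varphi_j=\tau a_j$. Thus $\varphi$ is a submersion at the reference point. For the same gains, $h=0$, and (B.1) gives

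$$q=\lim_{t\to\infty}E\,y(t)^2=a_0^\top\Omega_0a_0+\tau^2\sum_{j=1}^da_j^\top\Omega_1a_j, \tag{B.2}$$

a quadratic form of rank $p$.

Use $\varphi$ as part of a local coordinate system in $(\theta,K)$. The nonnegative function $q$ vanishes on $\{\varphi=0\}$, so Taylor's formula gives $q=\varphi^\top H\varphi$ with $H$ smooth and symmetric. By (B.2), $H\succ0$ near the reference point. With $g=H^{1/2}\varphi$, we obtain

$$J=f+|g|^2/h, \tag{B.3}$$

where $f,g,h$ are jointly smooth in $(\theta,K)$.

**Step 3: derivatives at the reference point.** From now on all derivatives are with respect to $K$, in the Frobenius metric. Let $E_1$ be the unit direction that changes $k_0$ by $\zeta$, and $E_2$ the unit direction that changes $l_0$ by $1$.

For $\theta=\bar\theta$, we have $q=0$ whenever $a=0$. The positive semidefinite Hessian of $q$ at $\bar K$ therefore annihilates the $b$-directions, and (B.2) is the quadratic form of $Dg^\top Dg$. Consequently,

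$$Dg\,Dg^\top\succeq I,\qquad Dg^\top Dg\,E_1=E_1,\qquad Dg\,E_2=0. \tag{B.4}$$

Equation (B.1) gives $h=-2b_0-\tau^2\sum_{j=1}^db_j^2$, so

$$\nabla h=5E_1-2E_2. \tag{B.5}$$

To find $\nabla f$, consider stabilizers with $a=0$, small $b_0<0$, and $b_j=0$ for $j\ge1$. There $g=0$, so $J=f$ and $\nabla J=\nabla f$. Since $y$ is linear in $a$, near each such gain

$$J=E\int_0^\infty\big(|\xi|^2+(\bar k^\top\xi)^2\big)dt+2E\int_0^\infty(\bar k^\top\xi)(a_0^\top\xi+b_0y)\,dt+O(|a|^2).$$

The conditional mean of $y(t)$ given $\xi(0)$ is $O(|a_0||\xi(0)|)$, uniformly in $t$ and $b_0\le0$. Letting $b_0\uparrow0$, we get $df=2\bar k^\top\Omega_1\,da_0$ at $\bar K$. That is,

$$\nabla f=4E_1. \tag{B.6}$$

These stabilizers have cost $f(\bar\theta,\bar K)$ and, for small $|b_0|$, nonzero gradient. Some stabilizer $K'$ therefore has strictly smaller cost. By continuity, for all $(\theta,K)$ near the reference point,

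$$f(\theta,K)>J_\theta(K')\ge\min J_\theta. \tag{B.7}$$

**Step 4: the trapping cone.** Put $s=g/h$ and define

$$v(s)=\nabla f+2Dg^\top s-|s|^2\nabla h,\qquad \Psi(s)=(Dg-s\,\nabla h^\top)v(s).$$

By (B.3), the gradient flow satisfies

$$\dot K=-v(s),\qquad \dot h=-\langle\nabla h,v(s)\rangle,\qquad h\dot s=-\Psi(s). \tag{B.8}$$

At the reference point, take the unit vector $\bar s=Dg\,E_1$. Equations (B.4)–(B.6) give

$$v(\bar s)=E_1+2E_2,\qquad \langle\nabla h,v(\bar s)\rangle=1,\qquad\Psi(\bar s)=0.$$

The Jacobian of $\Psi$ at $\bar s$ is $2\mathcal T^\top\mathcal T-I$, where $\mathcal T=Dg^\top-\nabla h\,\bar s^\top$. We have $\mathcal T\bar s=-4E_1+2E_2$. For $w\perp\bar s$, the vector $\mathcal Tw=Dg^\top w$ is orthogonal to $E_1$ and $E_2$, and has norm at least $|w|$. Hence the Jacobian is at least $I$.

For small $\rho>0$, it follows that

$$\langle s-\bar s,\Psi(s)\rangle>0\ \text{ if }|s-\bar s|=\rho,\qquad \langle\nabla h,v(s)\rangle>\tfrac12\ \text{ if }|s-\bar s|\le\rho. \tag{B.9}$$

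Choose $\rho'>0$ and a neighborhood of $\bar\theta$ such that (B.7) and (B.9) hold for all data in this neighborhood and all $\|K-\bar K\|_F\le\rho'$. Let $c$ bound $\|v(s)\|_F$ there for $|s-\bar s|\le\rho$. Consider initial gains satisfying

$$\|K_0-\bar K\|_F<\rho'/2,\qquad 0<h<\rho'/(4c),\qquad |g/h-\bar s|<\rho.$$

These conditions are open in $(\theta,K_0)$. They can be met because, by (B.4) and (B.5), the map $K\mapsto(g,h)$ is a submersion vanishing at $\bar K$.

While $h>0$ and $\|K_t-\bar K\|_F\le\rho'$, equations (B.8) and (B.9) keep $s$ in its ball and give $\dot h<-1/2$. This lasts at most $2h(K_0)$ units of time, during which $K_t$ moves less than $\rho'/2$. The trajectory therefore stays in the neighborhood and converges, at a finite time $T$, to a gain $K_T$ with $h=0$. Finally,

$$J(K_t)=f+h|s|^2\longrightarrow f(\theta,K_T)>\min J_\theta$$

by (B.7). ∎

## Appendix C. Polynomial lower bound on the covariance

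We prove Theorem 3.2. The letter $c$ denotes constants depending only on $m$. For a sufficiently large $c_1=c_1(m)$, put

$$\Xi=\frac{c_1n\Theta}{\sigma\delta},\qquad \varepsilon_0=\frac{\sigma^4\delta^{5/n}}{c_1\Theta^3}.$$

### C.1 Expansion of random systems

**Lemma C.1.** *Outside an event of probability at most $\delta$, the bound $\sum_{j=0}^m\|G_j\|^2\le\Theta^2$ implies both of the following.*

*(I) For all orthogonal subspaces $V,U$ of dimensions $k,\ell\ge1$ with $n-k-\ell\le\frac14\min(k,\ell)$,*

$$\max\{\|\Pi_UA\Pi_V\|,\|\Pi_UC_1\Pi_V\|\}>\varepsilon_0.$$

*(II) For every subspace $0\ne V\ne\mathbb R^n$ and every gain $K$,*

$$\operatorname{leak}(V,K)\ge\big(2\,\Xi\max\{1,\|K\Pi_V\|\}\big)^{-(m+9)}.$$

*Proof.* We exclude three events, each of probability at most $\delta/3$. The norm bound is used only to pass to a net; probabilities at the net points are unconditional.

*Statement (I).* Fix $k,\ell$ and apply (A.1) with $\eta=\varepsilon_0/(4\Theta)$. The exponent there is at most $3k\ell/2$. If (I) fails, both blocks have norm at most $2\varepsilon_0$ at some net point. Since $\max(k,\ell)\ge4n/9$, Lemma A.2(a) bounds the probability by

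$$\Big(\frac{4c_0\Theta}{\varepsilon_0}\Big)^{3k\ell/2}\Big(\frac{5\varepsilon_0}\sigma\Big)^{2k\ell}=\Big(\frac{c\,\Theta^3\varepsilon_0}{\sigma^4}\Big)^{k\ell/2}.$$

As $k\ell/2\ge n/5$, this is at most $\delta4^{-n}$ for large $c_1$. The sum over $(k,\ell)$ is at most $\delta/3$.

*Statement (II) in codimension $\ell\ge2$.* Fix $k=n-\ell$ and $\kappa\in\{1,2,4,\dots\}$. Put $\varepsilon=(\kappa\Xi)^{-9}$ and $\eta=\varepsilon/(4\Theta\kappa)$. Suppose $\dim V=k$, $\|K\Pi_V\|\le\kappa$ and $\operatorname{leak}(V,K)\le\varepsilon$.

Write $V=S\hat V$ as in Lemma A.1. Let $O_1,O_2$ be fixed orthonormal bases of $\hat V,\hat V^\perp$. Approximate $KSO_1$ within $\eta$ by a point $\hat H$ of a net of the spectral-norm ball of radius $\kappa$. Such a net needs at most $(3\kappa/\eta)^{km}$ points. Then

$$\Big\|O_2^\top G_j\begin{bmatrix}O_1\\ \hat H\end{bmatrix}\Big\|\le\varepsilon+4\Theta\kappa\eta=2\varepsilon\qquad(0\le j\le m).$$

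Given $B,D_1,\dots,D_m$, these blocks have independent Gaussian entries of variance $\sigma^2/n$. Put $p=k(\ell+m)$. Because $\ell\ge2$, their total number $(m+1)k\ell$ is at least $4p/3$. Lemma A.2(a) and a union bound give probability at most

$$\Big[\frac{4c_0\Theta\kappa^2}\varepsilon\Big(\frac{4\sqrt n\,\varepsilon}\sigma\Big)^{4/3}\Big]^p=\Big[\frac{c\,\Theta n^{2/3}}{\sigma^{4/3}\kappa\,\Xi^3}\Big]^p\le\frac\delta{6n\kappa}.$$

The sum over $k$ and $\kappa$ is at most $\delta/3$. Rounding $\max\{1,\|K\Pi_V\|\}$ up to a power of two proves (II) in this case.

*Statement (II) for hyperplanes.* A net of hyperplanes would cost an exponential factor, so we use a rank test of Hautus type instead. For a unit vector $\omega\in\mathbb R^{m+1}$ and $|\lambda|\le\Theta$, put

$$T(\omega,\lambda)=\sum_{j=0}^m\omega_jG_j-\lambda[I\ \ 0].$$

Restricting left vectors to $x_0^\perp$ gives an $(n-1)\times(n+m)$ matrix to which Lemma A.2(b) applies, with exponent $m+2$. Approximating $\omega$ within $\varepsilon/\Theta$ and $\lambda$ within $\varepsilon$ requires at most $c(\Theta/\varepsilon)^{m+1}$ points. Take $\varepsilon=\Xi^{-(m+3)}$. Outside an event of probability at most

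$$c(\Theta/\varepsilon)^{m+1}\,n\,(3n\varepsilon/\sigma)^{m+2}\le\delta/3,$$

we obtain

$$|v^\top T(\omega,\lambda)|\ge\Xi^{-(m+3)}|v|\quad\text{for all }v\perp x_0\text{ and all }\omega,\lambda. \tag{C.1}$$

Now let $V=\nu^\perp$ with $|\nu|=1$, and suppose $\varepsilon'=\operatorname{leak}(V,K)\le1/2$. The $m+1$ vectors $B^\top\nu,D_1^\top\nu,\dots,D_m^\top\nu$ lie in $\mathbb R^m$, so they satisfy a linear relation with a unit coefficient vector $\omega$. This relation eliminates $K$:

$$\nu^\top\sum_{j=0}^m\omega_jG_j=\Big[\nu^\top\sum_{j=0}^m\omega_jF_j\quad 0\Big].$$

For $\lambda=\nu^\top(\sum_j\omega_jF_j)\nu$, we thus have $|\lambda|\le\Theta$ and $|\nu^\top T(\omega,\lambda)|\le\sqrt{m+1}\,\varepsilon'$.

Projecting $\nu$ onto $x_0^\perp$ changes it by at most $\varepsilon'$. Hence (C.1) gives

$$(\sqrt{m+1}+2\Theta)\varepsilon'\ge\tfrac12\Xi^{-(m+3)}.$$

So $\varepsilon'\ge\Xi^{-(m+4)}$, which proves (II). ∎

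### C.2 Proof of Theorem 3.2

Assume (I), (II) and (2.1). Fix $K\in\mathcal K_0$, with eigenvalues $z_k$ as in Lemma 3.2, and put

$$a_k=\log(\Xi\Lambda^2/z_k)\ge\log(\Xi\Lambda).$$

Lemma 3.2 gives $a_1\le c\log(\Xi\Lambda)$. We move from index $1$ to index $n$ by two kinds of steps.

*Short steps.* If $k<n$ and $z_k>0$, then Lemma 3.2(a) and (II) give

$$4\Theta\Lambda^2z_{k+1}^{1/4}/z_k\ge\big(2\Xi\sqrt{\Lambda/z_k}\big)^{-(m+9)}.$$

Thus $z_{k+1}>0$, and

$$a_{k+1}\le c\,a_k. \tag{C.2}$$

*Long steps.* Suppose $h=\min(k,n-k)\ge28m$, and put $s=\lfloor h/10\rfloor$. In Lemma 3.2(b), shrink $V'$ and $U'$ to dimensions $k-m$ and $n-k-s+1-2m$. Both dimensions are at least $h-s-2m$, and their sum is $n-(s+3m-1)$. Since $5s+14m\le h$, statement (I) applies. It gives $4\Theta\sqrt{z_{k+s}/z_k}\ge\varepsilon_0$, so

$$a_{k+s}\le a_k+c\log(2\Theta/\sigma)+\frac{10}n\log(1/\delta). \tag{C.3}$$

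Use a long step whenever it is available, and a short step otherwise. There are at most $56m$ short steps. In a long step, $s\ge h/20$. It therefore multiplies $k$ by at least $21/20$ when $k\le n/2$, and multiplies $n-k$ by at most $19/20$ when $k>n/2$. Hence there are $O(\log n)$ long steps.

Combining (C.2) and (C.3), we obtain

$$\log\frac1{\lambda_1(Z_K)}\le a_n\le c\big(\log(\Lambda/\delta)+\log n\cdot\log(2\Theta/\sigma)\big).$$

The bound is uniform over $K\in\mathcal K_0$, which proves the theorem. ∎
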